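# Lasting Exploration Needs Exponential Tails

Claude

*Autonomous unpublished manuscript*

## Abstract

Unbounded rewards can keep an optimal agent exploring forever. How unbounded must they be? We answer this for discounted Bayesian bandits with Gaussian noise and arbitrarily correlated actions, in terms of the prior upper tail of a single action's mean reward. Exponential tails suffice: we construct an environment in which optimal policies exist, have finite value, and pay to explore in a constant fraction of periods. Nothing lighter suffices. If the tails decay like $e^{-x^p}$ with $p\ge1$, the total benefit and cost of an optimal agent's exploration over $T$ periods is $O(T^{1/(3p-2)})$, and an explicit environment attains this rate. For sub-Gaussian priors, an optimal agent's value per period therefore grows at most like $T^{1/4}$, even where other agents reach nearly $T^{1/2}$.

## 1 Introduction

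Picture an apprentice trying to reproduce a baker's secret recipe, which is an endless list of yes-or-no decisions. Each morning she bakes according to her current guess. Her expected takings depend on how many of the opening steps she has right, and her actual takings also vary with the weather.

Suppose each additional correct step adds a fixed amount to her takings. Then the next step is always as valuable, and as easy to detect, as the last one was, and her reason to experiment never weakens. Suppose instead that takings grow like the square root of the number of correct steps. They are still unbounded, and there is still always something to learn. But each discovery is worth less than the one before and is harder to tell apart from the weather.

Arumugam, Xu, and Van Roy (2024) drew attention to environments in which further exploration stays valuable however much has been learned. They contrast bounded rewards, under which exploration tapers, with an example whose rewards grow geometrically and whose discounted value is infinite. Both bakeries lie between these extremes, as do Gaussian priors with bounded variances. We determine how far their phenomenon extends into this range, and how quickly exploration must taper beyond that point.

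Section 2 sets up the model. Section 3 presents two examples and a bound showing that neither can be improved. Section 4 discusses earlier work and implications for agents. Complete proofs are in the appendix.

## 2 Problem Formulation

A **bandit environment** consists of an action set $\mathcal A$, an unknown parameter $\theta$ drawn from a prior, and mean rewards $\mu_a=\mu(a,\theta)$. We assume that $\mathcal A$ is a separable metric space, that $\mu$ is jointly measurable, and that $a\mapsto\mu_a$ is continuous into $L^1$. Every countable family of integrable mean rewards qualifies. At time $t$ the agent selects $A_t$ and observes
$$R_{t+1}=X_t+W_{t+1},\qquad X_t=\mu_{A_t},$$
where the $W_t$ are standard normal and independent of each other and of $\theta$.

A **policy** $\pi$ maps each history $H_t=(A_0,R_1,\dots,A_{t-1},R_t)$ to a distribution over actions. We consider policies under which every $X_t$ is integrable. Fix $\gamma\in(0,1)$ and let $V_\pi^T=\sum_{t<T}\gamma^t\,\mathbb EX_t$. Following Arumugam et al., we call $\pi$ **discounted-overtaking optimal**, or just **optimal**, if $\liminf_T(V_\pi^T-V^T_{\pi'})\ge0$ for every $\pi'$.

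For $p\ge1$ and $\lambda>0$, the environment has **$(p,\lambda)$-tails** if
$$\sup_{a\in\mathcal A}\mathbb E\exp\big(\lambda(\mu_a^+)^p\big)<\infty,\qquad x^+=\max(x,0).$$
The case $p=1$ is exponential and $p=2$ is sub-Gaussian. The condition concerns one action at a time. It allows any dependence between actions, arbitrarily large penalties, and $\sup_a\mu_a=\infty$ almost surely. The example of Arumugam et al. has much heavier, polynomial tails: in their notation, an action can earn $\alpha^k$ with prior probability $\tau^{-k}$.

Write $\mathbb E_t$ and $\mathbb P_t$ for conditioning on $\mathcal F_t=\sigma(H_t,A_t)$, and define
$$r_t=\mathbb E_tX_t,\qquad m_t=\sup_a\mathbb E_t\mu_a,\qquad \Delta_t=m_t-r_t,\qquad v_t=(1-\gamma)\sum_{j\ge0}\gamma^j\,\mathbb EX_{t+j}.$$
An agent that stopped exploring at time $t$ could earn $m_t$ per period. By continuing, it expects $v_t$ per period. We call $b_t=v_t-\mathbb Em_t$ the **benefit** of further exploration and $c_t=\mathbb E\Delta_t$ its current **cost**. Their cumulative sum is the **stakes** of exploration. Since $v_t=(1-\gamma)\mathbb EX_t+\gamma v_{t+1}$,
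$$\mathrm{Stakes}_T:=\sum_{t<T}(b_t+c_t)=\frac{\gamma}{1-\gamma}\,(v_T-v_0).\tag{1}$$
Under $(p,\lambda)$-tails, an optimal policy has finite $v_t$ and $b_t,c_t\ge0$ (Lemma 1). We say that exploration **tapers** if $\mathrm{Stakes}_T/T\to0$.

## 3 Necessity of Exponential Tails

In both of our examples, $\theta$ is a sequence of independent fair bits and $\ell(a)$ is the length of the longest common prefix of $a$ and $\theta$. On the null event $a=\theta$ we set $\mu_a=0$. Distinct strings whose longest common prefix has length $k$ are at distance $2^{-k}$.

**Example 1.** The actions are all finite and infinite binary strings, and
$$\mu_a=10\,\ell(a)-(10+2\gamma)\,\mathbf 1\{a\text{ is not a prefix of }\theta\}.$$

Since $\mathbb Ee^{\ell(a)/2}$ is bounded, this environment has $(1,1/20)$-tails. As in the game of Arumugam et al., guessing a new digit loses reward on average. Here, however, rewards grow only linearly in the number of digits. That is enough to sustain costly exploration.

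**Theorem 1.** *In Example 1, an optimal policy exists and has finite return. Every optimal policy satisfies $b_t\ge8\gamma$ for all $t$, and*
$$\liminf_{T\to\infty}\frac1T\sum_{t<T}\mathbb P\Big(\Delta_t\ge\frac{\gamma(1-\gamma)}5\Big)\ge\frac{1-\gamma}5 .$$

One might hope that a cleverer pattern of correlations would achieve the same with lighter tails. Our main result rules this out.

**Theorem 2.** *There is a constant $C_\gamma$, depending only on $\gamma$, such that every optimal policy in every environment with $(p,\lambda)$-tails satisfies, for all sufficiently large $T$,*
$$\max\{v_T,\mathrm{Stakes}_T\}\le C_\gamma\,(T/\lambda^3)^{1/(3p-2)}.$$

Taking $p=1$ and letting $\lambda\to\infty$ places Example 1 exactly on the boundary.

**Corollary 1.** *If an environment has $(1,\lambda)$-tails for every $\lambda$, then exploration tapers under every optimal policy. In particular, for each $\delta>0$, the expected fraction of the first $T$ periods with $\Delta_t\ge\delta$ tends to zero.*

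The rate in Theorem 2 is attained, in both $T$ and $\lambda$, by the second bakery and its relatives.

**Example 2.** Fix $p\ge1$ and $\lambda\ge1$. The actions are all infinite binary strings, and $\mu_a=(\ell(a)/(2\lambda))^{1/p}$.

**Theorem 3.** *Example 2 has $(p,\lambda)$-tails and admits an optimal policy. There is a constant $C'_\gamma>0$, depending only on $\gamma$, such that every optimal policy satisfies, for all sufficiently large $T$,*
$$\min\{v_T,\mathrm{Stakes}_T\}\ge C'_\gamma\,(T/\lambda^3)^{1/(3p-2)}.$$

The exponent comes from a limit on what any agent can learn cheaply. Define
$$G_T=1+(\mathbb Em_T-m_0)+\sum_{t<T}c_t ,$$
which adds the improvement in the best known action to the cost paid for exploration.

**Theorem 4.** *There is an absolute constant $C$ such that, in every environment and under every policy for which all $m_t$ are integrable, the mutual information between $\theta$ and the history satisfies*
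$$\mathbb I(\theta;H_T)\le C\,T^{1/3}\big(G_T+\mathbb E|X_0-r_0|\big)^{2/3}.$$

An agent can always return to an earlier action. If it keeps playing actions of uncertain mean, it will find that they differ, and then it must either improve or knowingly pass over a better action. We show that a period with uncertainty $\sigma\le1$ adds at least of order $\sigma^3$ to $G_T$ on average (Lemma 3). This one estimate drives both the upper and the lower bound.

To see the exponent, note that reaching reward $v$ under $(p,\lambda)$-tails takes about $\lambda v^p$ nats. An optimal agent has $G_T=O(v_T)$, so Theorem 4 allows it about $T^{1/3}v_T^{2/3}$ nats. Equating the two gives $v_T^{3p-2}\approx T/\lambda^3$.

## 4 Discussion

We first place these results among earlier bounds on experimentation, and then consider what they mean for the design of agents.

### 4.1 Prior Work

Arumugam et al. (2024) posed the question of non-tapering exploration and introduced the digit-guessing curriculum on which our examples are modeled. Their analysis compares policies in a single environment of infinite value. Theorem 1 obtains lasting exploration with finite value and an optimal policy that provably exists. Theorem 2 applies to every environment in our model.

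The closest general bound is due to Rosenberg, Solan, and Vieille (2009). They introduce the quantity $\Delta_t$ and prove that optimal policies satisfy
$$\sum_t c_t\le\frac{\gamma}{1-\gamma}\,\mathbb E\big[\max_a\mu_a-\min_a\mu_a\big]$$
when both extremes are integrable. They also show that this is tight. Identity (1) and the comparison giving $b_t\ge0$ are their argument. Their bound gives no control when $\sup_a\mu_a=\infty$, which is the case of interest here.

Xu, Zhu, and Van Roy (2026) say that an agent achieves open-ended learning if the information needed to attain its rewards grows linearly on average. They show that this requires $\mathbb I(\theta;H_T)=\Omega(T)$. Their open-ended linear bandit has $\mu_a\sim N(-k,k)$ for actions with $k$ active coordinates. Thus $\mathbb Ee^{2\mu_a}=1$, and it too has exponential tails. They study what some agent can learn, whereas we study what an optimal agent chooses to learn. Under the hypothesis of Corollary 1, Theorems 2 and 4 and Lemma 1 give $\mathbb I(\theta;H_T)=o(T)$, so no optimal agent achieves open-ended learning.

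Several of our tools are borrowed. Bounding a selected mean through mutual information follows Russo and Zou (2016). The expression $T^{1/3}G^{2/3}$ is familiar from isotonic regression (Zhang, 2002; Kotłowski, Koolen, and Malek, 2016), which suggested the form of Theorem 4. Our sequence $X_t$ is adaptive and need not be monotone, so the proof instead uses stopped martingale transforms in the spirit of Burkholder (1966). The function $\ell$ is the LeadingOnes benchmark of evolutionary computation (see Droste, Jansen, and Wegener, 2002). The existence proof is a standard compactness argument (cf. Schäl, 1975).

### 4.2 Towards Practical Agent Design

The limit in Theorem 2 comes from the discounted objective, and information alone would permit more. Add to Example 2, for each $k$, a probe action with mean reward $\theta_k$. The environment still has $(p,\lambda)$-tails. Playing probe $k$ a suitable multiple of $\log(k+1)$ times decodes every digit correctly with probability at least $1/2$. An agent that alternates between probing and playing its decoded string therefore earns average reward of order at least $(T/\log T)^{1/p}$. When $p=2$ this is nearly $T^{1/2}$. Every optimal agent is held to $O(T^{1/4})$, however close to one its fixed discount factor is.

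Some restriction on feedback is needed for tails to matter. Remove the noise, draw $\theta_k$ uniformly from $\{1,\dots,N_k\}$, and pay $\ell(a)+\theta_{\ell(a)+1}/(2N_{\ell(a)+1})$. Each reward then reveals an action that is better by at least $1/2$, while rapidly growing $N_k$ make the tails as light as desired. Corollary 1 does remain true if, in place of Gaussian noise, each action has at most $k$ possible rewards, as in the game of Arumugam et al. In that case $\mathbb I(\theta;H_t)\le t\log k$, and Lemma 1(a) together with (1) suffices.

## 5 Conclusion

Under Gaussian noise, unbounded rewards alone do not keep exploration from tapering. Exponential prior tails are the lightest that can, and for tails $e^{-x^p}$ the largest possible stakes are of order $T^{1/(3p-2)}$. A designer who wants a discounted agent to keep paying substantially for exploration must give it a prior at least that optimistic.

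Some finer questions remain. For $p>1$ we have not determined how the stakes divide between benefit and cost. The dependence on $\gamma$ in Theorems 2 and 3 is not matched. We also do not know whether a jointly Gaussian prior with bounded means and variances can attain $T^{1/4}$.

## A Analysis

### A.1 Preliminaries

Write $I_t=\mathbb I(\theta;H_t)$, $D_t=X_t-r_t$, and $d_t=\mathbb E_t|D_t|$. The symbol $\lesssim$ hides absolute constants only.

Gaussian likelihoods are bounded, so every posterior has a bounded density with respect to the prior. Hence $a\mapsto\mathbb E_t\mu_a$ is continuous, and $m_t$ is a supremum over any fixed countable dense set of actions. In particular, near-maximizers can be chosen measurably.

Earlier actions remain available, so $\mathbb E_tX_s\le m_t$ for $s\le t$. When it is integrable, $m_t$ is a submartingale, being a supremum of martingales. Thus
$$\kappa_t:=\mathbb E_tm_{t+1}-m_t\ge0,\qquad G_T=1+\sum_{t<T}\mathbb E(\kappa_t+\Delta_t).$$

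By the chain rule, $I_{t+1}-I_t=\mathbb Ei_t$, where $i_t$ is the differential entropy of $R_{t+1}$ under $\mathbb P_t$ minus $\frac12\log(2\pi e)$. Entropy is at most cross-entropy, so for any $\mathcal F_t$-measurable density $\varphi$,
$$i_t\le\mathbb E_t[-\log\varphi(D_t+W_{t+1})]-\tfrac12\log(2\pi e).\tag{2}$$
The Laplace density with scale $1+d_t$ gives
$$i_t\le1+\log(1+d_t).\tag{3}$$

**Lemma 1.** *Assume $(p,\lambda)$-tails, and let $M=\log\sup_a\mathbb Ee^{\lambda(\mu_a^+)^p}$.*

*(a) Any action $A$ chosen on the basis of $H_t$ satisfies $\lambda(\mathbb E\mu_A^+)^p\le I_t+M$.*

*(b) Under an optimal policy, $m_t$ is integrable, $\sum_t\gamma^t\mathbb E|X_t|<\infty$, and $b_t\ge0$. Moreover $m_0\le v_0\le v_1\le\cdots$, $v_t=O(t^2)$, and*
$$G_T\le1+\frac{v_T-m_0}{1-\gamma}.\tag{4}$$

*Proof.* (a) The Donsker–Varadhan inequality states that $\mathbb E_Pf\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^f$ for $f\ge0$. Take $P$ to be the law of $(\theta,A)$, $Q$ the product of its marginals, and $f=\lambda(\mu_A^+)^p$. Then apply Jensen's inequality and $\mathbb I(\theta;A)\le I_t$.

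(b) Let $x_t=\mathbb E|X_t|$. Since $\mathbb Ed_t\le2x_t$, inequality (3) gives
$$I_t\le\sum_{s<t}\big(1+\log(1+2x_s)\big).\tag{5}$$
By (a), $\mathbb EX_t=2\mathbb EX_t^+-x_t\le2+2(I_t+M)/\lambda-x_t$. So, for constants $K,K'$ independent of $T$,
$$V^T_\pi\le K+\sum_{s<T}\gamma^s\big(K\log(1+2x_s)-x_s\big)\le K'-\tfrac12\sum_{s<T}\gamma^sx_s .$$
An optimal policy is not overtaken by a constant action, so $\sum_s\gamma^sx_s<\infty$. Then (5) gives $I_t=O(t^2)$, and (a) gives $v_t^+=O(t^2)$.

Choose $A$ with $\mathbb E_t\mu_A\ge m_t-\delta$. For any fixed $a$ we have $\mathbb E_t\mu_a\le m_t\le\delta+\mathbb E_t\mu_A^+$. By (a), both $m_t$ and $\mu_A$ are therefore integrable. Compare with the policy that switches to $A$ forever at time $t$. Optimality gives $v_t\ge\mathbb Em_t-\delta$ for every $\delta>0$, so $b_t\ge0$. In particular $v_0\ge m_0$, and $v_t$ is nondecreasing by (1). Finally,
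$$G_T\le1+(v_T-m_0)+\mathrm{Stakes}_T,$$
which implies (4). ∎

### A.2 Proof of Theorem 1

We begin with facts common to both examples. Their action spaces are compact. Two actions that share $k$ digits have equal mean rewards outside an event of probability $2^{-k}$. Fourth moments are bounded, so $a\mapsto\mu_a$ is continuous into $L^2$.

Call a finite string *open* at time $t$ if it is a proper prefix of one of $A_0,\dots,A_{t-1}$. If $u$ is not open, the likelihood of the history is the same for all $\theta$ that extend $u$. So, given $\mathcal F_t$ and that $u$ is a prefix of $\theta$, the remaining digits are still independent fair bits.

Let $L_t$ count the prefixes of $\theta$ that are open at time $t$. Let $u_t$ be the shortest proper prefix of $A_t$ that is not open, and set $z_t=\mathbb P_t(u_t\text{ is a prefix of }\theta)$. If there is no such prefix, set $z_t=0$. Then
$$\ell(A_t)\le L_{t+1},\qquad\mathbb P_t(L_{t+1}-L_t>j)\le z_t2^{-j}\quad(j\ge0).\tag{6}$$
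In both examples $|\mu_a|\le10\ell(a)+12$. Hence $\|X_t\|_2\lesssim1+t$, uniformly over policies.

**Lemma 2.** *Both examples admit an optimal policy.*

*Proof.* Let $\mathcal Q$ be the set of laws of $(A_0,R_1,A_1,\dots)$ under which each $R_{t+1}$ is standard normal and independent of $(H_t,A_t)$. This set is tight and weakly closed, hence compact. Running a policy against pure noise produces some $Q\in\mathcal Q$. By disintegration, every $Q\in\mathcal Q$ arises in this way.

For bounded $\phi=\phi(R_1,\dots,R_t)$, a change of measure gives $\mathbb E[X_t\phi]=\mathbb E_Q[F_t\phi]$, where
$$F_t(a_{0:t},y_{1:t})=\mathbb E\Big[\mu_{a_t}\prod_{s<t}\exp\big(y_{s+1}\mu_{a_s}-\mu_{a_s}^2/2\big)\Big].$$
The function $F_t$ is continuous, because $a\mapsto\mu_a$ is continuous into $L^2$ and each exponential is at most $e^{y_{s+1}^2/2}$.

Take $\phi$ continuous, compactly supported, $[0,1]$-valued, and equal to one on $[-N,N]^t$. Then $\mathbb E_Q[F_t\phi]$ is continuous in $Q$. By the second-moment bound and Cauchy–Schwarz, it converges to $\mathbb EX_t$ uniformly over policies as $N\to\infty$. So $\mathbb EX_t$ is continuous on $\mathcal Q$. The uniformly convergent series $\sum_t\gamma^t\mathbb EX_t$ is then continuous too, and any maximizer is optimal. ∎

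Now fix an optimal policy in Example 1.

**The benefit.** Consider the following deviation at time $t$. Choose a finite string $a$, say of length $k$, with $\mathbb E_t\mu_a\ge m_t-\delta$. Append a fair bit to obtain $a'$, and play $a'$. Then $\mathbb E\mu_{a'}\ge\mathbb E\mu_a-\gamma$.

The mean reward of $a'$ is $y_j$, where $j=\ell(a')\in\{0,\dots,k+1\}$ and
$$y_j=10j-(10+2\gamma)\mathbf 1\{j\le k\}.$$
Let $y_{\hat\jmath}$ be the value nearest to the observed reward, and write $W=W_{t+1}$. Then $10|j-\hat\jmath|\le2|W|$. If $\hat\jmath=k+1$, set $a''=a'$. Otherwise let $a''$ be the first $\hat\jmath+1$ digits of $a'$, with the last one flipped. Play $a''$ forever after.

If $|W|<5$, then $\hat\jmath=j$ and $a''$ is the prefix of $\theta$ of length $\ell(a)+1$. In that case $\mu_{a''}\ge\mu_a+10$. In all cases,
$$\mu_{a''}\ge10\min(j,\hat\jmath)-12\ge\mu_a-2|W|-12.$$
Therefore
$$\mathbb E(\mu_{a''}-\mu_a)\ge10-\mathbb E\big[(22+2|W|)\mathbf 1\{|W|\ge5\}\big]\ge9.$$
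Optimality gives $v_t\ge\mathbb Em_t-\delta-(1-\gamma)\gamma+9\gamma$. Letting $\delta\to0$ yields $b_t\ge8\gamma$. By (1),
$$v_T\ge v_0+8(1-\gamma)T.\tag{7}$$

**The cost.** Compare $A_t$ with its truncation $u_t$. If $u_t$ is not a prefix of $\theta$, their mean rewards agree. If it is, the next digit lowers the expected reward by $\gamma$, and each later digit lowers it further. Hence $\Delta_t\ge\gamma z_t$.

By (6), $\mathbb EL_T\le2\sum_{t<T}\mathbb Ez_t$ and $\mathbb EX_{T+j}\le10\,\mathbb EL_T+20(j+1)$. Consequently,
$$v_T\le20\sum_{t<T}\mathbb Ez_t+\frac{20}{1-\gamma}.$$
Put $\eta=(1-\gamma)/5$. Together with (7), this gives $\sum_{t<T}\mathbb Ez_t\ge2\eta T-O(1)$. Since $z_t\le\eta+\mathbf 1\{z_t\ge\eta\}$,
$$\sum_{t<T}\mathbb P(\Delta_t\ge\gamma\eta)\ge\sum_{t<T}\mathbb P(z_t\ge\eta)\ge\eta T-O(1).\qquad∎$$

### A.3 Proof of Theorem 4

We first assign a scale to the agent's uncertainty about its current action. For $\sigma\in\{1,\frac12,\frac14,\dots\}$, let $h_\sigma(x)$ be $x$ clipped to $[-1/\sigma,1/\sigma]$, and set
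$$J_t(\sigma)=\mathbb E_t[D_th_\sigma(D_t)]=\mathbb E_t\min\big(D_t^2,\,|D_t|/\sigma\big).$$
Let $\sigma_t$ be the largest such $\sigma$ with $J_t(\sigma)\ge\sigma^2$. If there is none, then $d_t=0$, and we set $\sigma_t=0$.

If $\sigma_t=1$, then $d_t\ge1$. If $\sigma_t=\sigma\in(0,1)$, then
$$J_t(\sigma)\le2J_t(2\sigma)\le8\sigma^2,\qquad d_t\le\sigma+J_t(\sigma)/\sigma\le9\sigma.\tag{8}$$
The second bound uses $xh_\sigma(x)\ge\sigma|x|$ for $|x|\ge\sigma$.

**Lemma 3.** *Under the hypotheses of Theorem 4, for each $\sigma\in\{1,\frac12,\frac14,\dots\}$,*
$$\mathbb E\,\#\{t<T:\sigma_t=\sigma\}\lesssim G_T/\sigma^3 .$$

*Proof.* Write $h=h_\sigma$. Call $t<T$ *marked* if $\sigma_t=\sigma$, and define
$$\varepsilon_t=\mathbf 1\{t\text{ is marked}\}\,\big(h(R_{t+1}-r_t)-\mathbb E_th(R_{t+1}-r_t)\big).$$

**Step 1: the increments.** The variable $\varepsilon_t$ is $\mathcal F_{t+1}$-measurable, with $\mathbb E_t\varepsilon_t=0$ and $|\varepsilon_t|\le2/\sigma$. Also $\mathbb E_t\varepsilon_t^2\le6$. This is clear when $\sigma=1$. When $\sigma\le\frac12$, it follows from (8) and $h(x+w)^2\le2xh(x)+2w^2$.

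For $W$ standard normal, the function $\bar h(x)=\mathbb Eh(x+W)$ is odd and nondecreasing. On $[0,1/\sigma]$ its derivative is at least $\mathbb P(-2\le W\le0)>\frac13$. So $x\bar h(x)\ge xh(x)/3$ for all $x$. At marked times this gives
$$\mathbb E_t[X_t\varepsilon_t]=\mathbb E_t[D_t\bar h(D_t)]\ge\sigma^2/3.\tag{9}$$

**Step 2: windows.** Let $K=648$. The first window starts at the first marked time. For a window starting at $s$, put $S_t=\sum_{s<j<t}\varepsilon_j$. The window is $[s,e)$, where $e$ is the first time with $|S_e|\ge K/\sigma$, capped at $T$. The next window starts at the first marked time at or after $e$.

All endpoints are stopping times. The windows are disjoint and cover the marked times, and $|S_t|\le2K/\sigma$ for $s<t\le e$.

Let $w$ be the expected number of windows. Let $n$ be the expected number of marked times that do not start a window. Every window except possibly the last has $S_e^2\ge K^2/\sigma^2$. Orthogonality of martingale differences gives $(w-1)K^2/\sigma^2\le6n$, that is,
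$$w\le1+6n\sigma^2/K^2.\tag{10}$$

**Step 3: one window.** Consider the $i$th window $[s,e)$. In this step, all expectations are restricted to the event that this window exists. Set
$$g=\mathbb E\sum_{s\le t<e}(\kappa_t+\Delta_t),\qquad N_t=m_t-\mathbb E_tX_s\quad(t\ge s).$$
Then $N_t\ge0$, $N_s=\Delta_s$, and $\mathbb E_t(N_{t+1}-N_t)=\kappa_t$. Hence $\mathbb EN_e\le g$.

Conditioning each summand on $\mathcal F_{t+1}$ gives
$$\mathbb E\sum_{s<t<e}X_t\varepsilon_t=\mathbb E\sum_{s<t<e}(\mathbb E_{t+1}X_t-m_{t+1})\varepsilon_t+\mathbb E\sum_{s<t<e}N_{t+1}\varepsilon_t+\mathbb E[X_sS_e].$$

In the first term, $m_{t+1}-\mathbb E_{t+1}X_t$ is nonnegative and has $\mathcal F_t$-conditional mean $\kappa_t+\Delta_t$. So this term is at most $2g/\sigma$.

For the second term, sum by parts using $S_{s+1}=0$:
$$\sum_{s<t<e}N_{t+1}\varepsilon_t=N_eS_e-\sum_{s<t<e}(N_{t+1}-N_t)S_t.$$
Its expectation is $\mathbb E[N_eS_e]-\mathbb E\sum_{s<t<e}\kappa_tS_t\le4Kg/\sigma$.

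For the third term, let $Y=r_s$ if $\sigma<1$ and $Y=R_{s+1}$ if $\sigma=1$. In both cases $Y$ is $\mathcal F_{s+1}$-measurable, so $\mathbb E[YS_e]=0$. Also $\mathbb E_s|X_s-Y|\le9\sigma$, by (8) in the first case and by $\mathbb E|W|\le1$ in the second. So the third term is at most $18K$ times the probability that the window exists.

**Step 4: summing.** Sum over the windows and apply (9) and (10):
$$\frac{n\sigma^2}3\le\frac{5KG_T}\sigma+18Kw\le\frac{5KG_T}\sigma+18K+\frac{n\sigma^2}6 .$$
Since $G_T\ge1$ and $\sigma\le1$, we obtain $n\lesssim G_T/\sigma^3$. The expected number of marked times is $n+w\le1+2n$. ∎

To prove the theorem, let $G=G_T+\mathbb Ed_0$ and split $I_T=\sum_{t<T}\mathbb Ei_t$ according to $\sigma_t$. Times with $\sigma_t=0$ contribute nothing.

**Times with $0<\sigma_t<1$.** Put $\sigma=\sigma_t$ and $\rho(x)=\int_0^xh_\sigma$. Since $h_\sigma$ is nondecreasing and 1-Lipschitz,
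$$\mathbb E\rho(x+W)\le\rho(x)+\tfrac12\le xh_\sigma(x)+\tfrac12 .$$
Moreover,
$$\int e^{-\rho}\le\sqrt{2\pi}+2\sigma e^{-1/(2\sigma^2)}\le\sqrt{2\pi}\,(1+\sigma^2).$$
Taking $\varphi\propto e^{-\rho}$ in (2) gives $i_t\le J_t(\sigma)+\sigma^2\le9\sigma^2$. By Lemma 3, these times contribute at most a constant multiple of
$$\sum_\sigma\sigma^2\min(T,G/\sigma^3)\lesssim T^{1/3}G^{2/3}.$$
The last step splits the sum into two geometric series at $\sigma=(G/T)^{1/3}$.

**Times with $\sigma_t=1$.** Here $d_t\ge1$, so (3) gives $i_t\le3d_t^{1/3}$. We next bound $\sum_t\mathbb Ed_t$.

Let $t\ge1$ and $j\in\{t-1,t\}$. Since $R_{j+1}$ is $\mathcal F_{t+1}$-measurable,
$$\mathbb E|X_j-\mathbb E_{t+1}X_j|=\mathbb E|W_{j+1}-\mathbb E_{t+1}W_{j+1}|\le2.$$
Also $\mathbb E|m_{t+1}-\mathbb E_{t+1}X_j|=\mathbb E(m_{t+1}-r_j)$. The triangle inequality through $m_{t+1}$ gives
$$\mathbb E|X_t-X_{t-1}|\le4+\mathbb E(2\kappa_t+\Delta_t+\kappa_{t-1}+\Delta_{t-1}).$$
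Because $R_t$ is $\mathcal F_t$-measurable, $\mathbb Ed_t\le2\,\mathbb E|X_t-R_t|\le2+2\,\mathbb E|X_t-X_{t-1}|$. Hence $\sum_{t<T}\mathbb Ed_t\lesssim T+G$.

By Hölder's inequality and Lemma 3,
$$\mathbb E\sum_{t<T}\mathbf 1\{\sigma_t=1\}\,d_t^{1/3}\lesssim\min(T,G)^{2/3}\max(T,G)^{1/3}\le T^{1/3}G^{2/3}.\qquad∎$$

### A.4 Proof of Theorem 2

Let $q=1/(3p-2)\le1$ and $U_t=v_t+K_0$, where $K_0=1+|m_0|+\mathbb Ed_0+M^{3/2}$. By Lemma 1(b),
$$M\le U_t^{2/3},\qquad G_t+\mathbb Ed_0\le U_t/(1-\gamma).$$
Lemma 1(a) and Theorem 4 then give a constant $C_1\ge1$, depending only on $\gamma$, with
$$\lambda(\mathbb EX_t^+)^p\le C_1(1+t)^{1/3}U_t^{2/3}.$$
If $U_t\le2\,\mathbb EX_t^+$, this implies
$$\mathbb EX_t^+\le\Phi_t:=\big(4C_1^3(1+t)/\lambda^3\big)^q.$$
So in every case $\mathbb EX_t\le U_t/2+\Phi_t$.

Substitute this into $U_t=(1-\gamma)(\mathbb EX_t+K_0)+\gamma U_{t+1}$. With $\beta=2\gamma/(1+\gamma)<1$, we get
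$$U_t\le2(1-\beta)(\Phi_t+K_0)+\beta U_{t+1}.$$
Since $U_t=O(t^2)$, the remainder vanishes when we iterate. Thus
$$U_T\le2K_0+2(1-\beta)\sum_{j\ge0}\beta^j\Phi_{T+j}=(2+o(1))\,\Phi_T .$$
As $(4C_1^3)^q\le4C_1^3$, this bounds $v_T$ with a constant depending only on $\gamma$. Identity (1) gives the bound on $\mathrm{Stakes}_T$. ∎

### A.5 Proof of Theorem 3

The tail condition holds because $\mathbb Ee^{\lambda\mu_a^p}=\sum_{k\ge0}2^{-k-1}e^{k/2}<\infty$. Existence is Lemma 2.

Fix an optimal policy and let $f(k)=(k/(2\lambda))^{1/p}$. Set
$$n=\lceil2\lambda(2v_T)^p\rceil,\qquad\eta=f(n+1)-f(n)\le1 .$$
Then $f(n)\ge2v_T>0$. By concavity, $f(k+1)-f(k)\ge\eta$ for all $k\le n$. For $t<T$ we have $r_t\ge0$ and $\mathbb Er_t\le v_t\le v_T$. Markov's inequality gives $\mathbb P(r_t\le f(n))\ge\frac12$.

On this event, choose $k\le n$ so that $f(k)$ is a value of $f$ nearest to $r_t$. Then $|X_t-f(k)|\le2|D_t|$. Let $a'$ be $A_t$ with digit $k+1$ flipped. There are two cases.

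- If $\ell(A_t)=k$, then $\mu_{a'}\ge X_t+\eta$.
- Otherwise $|X_t-f(k)|\ge\eta$, and $\mu_{a'}=f(\min\{\ell(A_t),k\})\ge X_t-|X_t-f(k)|$.

In both cases,
$$\mu_{a'}-X_t\ge\eta-2|X_t-f(k)|\ge\eta-4|D_t|.$$
Taking $\mathbb E_t$ yields $\Delta_t+4d_t\ge\eta$.

So, with probability at least $\frac12$, either $\Delta_t\ge\eta/2$ or $d_t\ge\eta/8$. By (8), the latter implies $\sigma_t\ge\eta/72$. Sum over $t<T$, using Markov's inequality for the first alternative and Lemma 3 for the second:
$$T\lesssim\frac{G_T}\eta+\sum_{\sigma\ge\eta/72}\frac{G_T}{\sigma^3}\lesssim\frac{G_T}{\eta^3}.$$
By (4) and $m_0\ge0$,
$$T\eta^3\lesssim1+\frac{v_T}{1-\gamma}.\tag{11}$$

If $v_T$ were bounded, $\eta$ would be bounded away from zero, contradicting (11). So $v_T\to\infty$, and
$$\eta\sim f'(n)\sim\frac{(2v_T)^{1-p}}{2\lambda p}.$$
For large $T$, inequality (11) becomes
$$\frac{(1-\gamma)\,T}{(\lambda p2^p)^3}\lesssim v_T^{3p-2}.$$
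Raise both sides to the power $q=1/(3p-2)$. Since $q\le1$ and $(p2^p)^{3q}\le4^{3pq}\le64$, the resulting constant depends only on $\gamma$. This proves the bound on $v_T$, and (1) gives the bound on $\mathrm{Stakes}_T$. ∎
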